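# Global convergence of descent methods for the L¹-tracking functional and application to the Robin inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem (OP) of fitting the solution $u_\varphi$ of a Robin problem to data $f$ on a boundary arc, in the $L^1$ or the $L^2$ norm, over all measurable coefficients $\varphi$ between two nonnegative bounds. The domain is a planar $\mathcal C^{1,\beta}$ Jordan domain and a single nonnegative flux is applied. We prove that (OP) has exactly one solution for every $f$. With a sufficiently small fixed step, the projected Landweber method ($L^2$ fit) and the bound constrained Levenberg–Marquardt method (either fit) converge to it in the $L^2$ norm from every admissible starting point. For exact data the same holds for a damped Newton method applied to the $L^1$ functional. No smoothness of the coefficient and no source condition is required, and the bounds may be active on any measurable set.

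As an application, the first two methods, stopped by the discrepancy principle, are globally convergent regularization methods for the Robin inverse problem. This is so although the tangential cone condition fails near every coefficient that stays away from the bounds. The proof combines a logarithmic stability estimate with a reflection property of the admissible set, which is obtained by complex analysis.

## Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded Jordan domain of class $\mathcal C^{1,\beta}$, $0<\beta<1$. Two points divide $\partial\Omega$ into open arcs $\Gamma_1$ and $\Gamma_2$, and $M$ is a nonempty open arc with $\overline M\subset\Gamma_1$. We fix a flux $\Phi\in\mathcal C_0^0(\Gamma_1)$ with $\Phi\ge0$, $\Phi\not\equiv0$, and bounds $a,b\in L^\infty(\Gamma_2)$ with $0\le a\le b$, $a\not\equiv0$. For $\varphi$ in

$$\mathcal D=\{\varphi\in L^\infty(\Gamma_2):\ a\le\varphi\le b\ \text{ a.e.}\},$$

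the state $u_\varphi$ is the solution of

$$(RP)\qquad \Delta u=0\ \text{ in }\Omega,\qquad \partial_nu=\Phi\ \text{ on }\Gamma_1,\qquad \partial_nu+\varphi u=0\ \text{ on }\Gamma_2 .$$

Given $p\in\{1,2\}$ and $f\in L^p(M)$, we consider

$$(OP)\qquad \min_{\varphi\in\mathcal D}\ \mathcal F(\varphi),\qquad \mathcal F(\varphi)=\|u_\varphi-f\|_{L^p(M)} .$$

The Robin inverse problem is the case of *exact data*, $f=u_{\varphi_{inv}}|_M$ with $\varphi_{inv}\in\mathcal D$.

Chaabane, Ferchichi and Kunisch [7] introduced (OP) with $p=1$, a constant $b$, and $a$ a multiple of the indicator function of an arc. They proved that a minimizer exists and studied the differentiability of $\mathcal F$. They ended by proposing a Newton-type method built from $\mathcal F$ and its differential. We prove that such a method finds the coefficient from any admissible starting point, and that a whole class of descent methods does so.

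There are three obstacles. The functional is not convex, even near the solution. Minimizing sequences need not converge in norm, since rapid oscillations of $\varphi$ are almost invisible on $M$. Finally, in the presence of constraints, gradient methods converge in general only weakly, even for convex quadratic functionals [12], [17].

In the first part we prove a logarithmic stability estimate for the state. What matters later is that its exponent exceeds $1/2$. In the second part we show that every almost invisible admissible perturbation of a coefficient has an almost invisible admissible companion that is negatively correlated with it (Theorem 1). This holds wherever the bounds are active, and it is the main new tool.

The third part contains the main result, Theorem 2: for every $f$, problem (OP) has a unique solution, and every projected descent sequence that does not stall converges to it in $L^2(\Gamma_2)$. In the last part we apply this to the Landweber and Levenberg–Marquardt methods with small fixed steps, also for perturbed data, and to a damped Newton method for exact data. We then show that the tangential cone condition fails.

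The Robin coefficient can be recovered by solving a Cauchy problem and dividing [8], and logarithmic stability is known [1], [6]. Less is known about iterations on the coefficient itself. The classical theory of the Landweber and Levenberg–Marquardt methods is local and assumes the tangential cone condition [15], [14]. Local alternatives use Hölder stability [10], or affinely invariant conditions together with source conditions [11]. Kaltenbacher [19] describes the convergence of iterative methods for boundary measurements as a long-standing open problem. She obtains local convergence of regularized Newton-type methods from range invariance, with the Robin problem among the examples. Local analyses of Newton-type methods for this problem are also given in [9], [18] and, for finitely many unknowns, in [5]. Globally convergent methods are constructed in [16], [3] for a Robin transmission problem with finitely many unknowns and sufficiently many currents. We know of no earlier result giving global convergence in norm of a gradient method for the infinite dimensional problem.

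Several ideas are borrowed. Identity (2) below is a range invariance relation of the kind used in [19]. The convergence of function values in Lemma 4 is an instance of hidden convexity, see [13]. The idea that a symmetry upgrades weak to strong convergence goes back to Bruck's theorem on even convex functionals [4]. Our substitute for evenness uses the similarity principle of Bers and Vekua [23]. Generalized analytic functions were applied to uniqueness for the Robin problem in [2].

## 1 Positivity and stability properties of $u_\varphi$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Gamma_2)$, $\|\cdot\|_M$ for the norm of $L^p(M)$, and $\|\cdot\|_\infty$ for the supremum norm. We set $B=\|b\|_\infty$. Functions on a part of $\partial\Omega$ are extended by zero. Unless stated otherwise, $c$ and $C$ are positive constants depending only on the geometry and on $\Phi,a,b$.

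We use three results of [7], valid for nonnegative, nonzero, bounded coefficients and any flux $\Phi$ as above.

- **Positivity** (Lemmas 2 and 3): $u_\varphi$ decreases as $\varphi$ increases, and $\inf_{\overline\Omega}u_\varphi>0$.
- **Identifiability** (Theorem 5): if $u_\varphi=u_\psi$ on $M$, then $\varphi=\psi$.
- **Finite crossing** (Lemma 4): if $\varphi\ne\psi$, then $u_\varphi-u_\psi$ has finitely many zeros in $M$.

For $\varphi\in\mathcal D$ and $g\in L^2(\partial\Omega)$, let $R_\varphi g\in H^1(\Omega)$ be the harmonic function $v$ with $\partial_nv+\varphi v=g$ on $\partial\Omega$. Then $u_\varphi=R_\varphi\Phi$, and the derivative of the state is $u^1_\varphi(h)=-R_\varphi(hu_\varphi)$.

**Passage to the disc.** By the Kellogg–Warschawski theorem [22], a conformal map of the unit disc $\mathbb D$ onto $\Omega$ extends to a $\mathcal C^1$ diffeomorphism of the closures. It multiplies Robin coefficients and boundary data by one continuous positive function. Lemmas 1–3 are therefore unaffected, up to constants, if we take $\Omega=\mathbb D$ in their proofs.

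Let $\mathbb T=\partial\mathbb D$, $\partial=\partial/\partial z$, and let $\mathcal H^s$ be the Hardy space. For $2\le s<\infty$, a real harmonic function $v$ lies in $H^1(\mathbb D)$ with $\partial_nv\in L^s(\mathbb T)$ if and only if $\partial v\in\mathcal H^s$. In that case $2z\,\partial v$ is the Schwarz integral of $\partial_nv$, and M. Riesz's theorem gives

$$2z\,\partial v=\partial_nv-i\,\partial_\theta v\ \text{ a.e. on }\mathbb T,\qquad \|\partial v\|_{\mathcal H^s}\le C_s\|\partial_nv\|_{L^s(\mathbb T)} .\tag{1}$$

**Lemma 1** *For $\varphi,\psi\in\mathcal D$ the following properties hold.*

*(a) $\|R_\varphi g\|_\infty+\|R_\varphi g\|_{H^1(\partial\Omega)}\le C\|g\|_{L^2(\partial\Omega)}$, and $0<u_-\le u_\varphi\le u_+$ with constants $u_\pm$ independent of $\varphi$.*

*(b) We have $R_\psi-R_\varphi=-R_\varphi(\psi-\varphi)R_\psi$. In particular*

$$u_\psi-u_\varphi=-R_\varphi\big((\psi-\varphi)u_\psi\big)=u^1_\varphi\Big((\psi-\varphi)\frac{u_\psi}{u_\varphi}\Big).\tag{2}$$

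*There is a constant $C_*$ such that*

$$\begin{gathered}\|u^1_\varphi(h)\|_M\le C_*\|h\|,\qquad \|u_\psi-u_\varphi\|_M\le C_*\|\psi-\varphi\|,\\ \|u_\psi-u_\varphi-u^1_\varphi(\psi-\varphi)\|_M\le C_*\|\psi-\varphi\|^2,\end{gathered}\tag{3}$$

*and the same holds with $\|\cdot\|_\infty$ in place of $\|\cdot\|_M$.*

*(c) A sequence $\varphi_n\in\mathcal D$ converges weakly to $\psi$ in $L^2(\Gamma_2)$ if and only if $\|u_{\varphi_n}-u_\psi\|_M\to0$. In particular (OP) has a solution.*

**Proof:** Since $\varphi\ge a$, the bilinear form of the Robin problem is uniformly coercive. Hence $v=R_\varphi g$ and $\partial_nv=g-\varphi v$ are bounded in $L^2(\partial\Omega)$ by $C\|g\|_{L^2(\partial\Omega)}$. Now (1), the maximum principle and $u_\varphi\ge u_b$ give (a).

The identity in (b) follows by subtracting the boundary conditions. The remainder in (3) equals $-R_\varphi\big((\psi-\varphi)(u_\psi-u_\varphi)\big)$, so (3) follows from (a).

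If $\varphi_n\rightharpoonup\psi$, the traces of $u_{\varphi_n}$ are precompact in $\mathcal C(\partial\Omega)$ by (a). Thus $(\varphi_n-\psi)u_{\varphi_n}\rightharpoonup0$, and (2) shows that $u_{\varphi_n}\to u_\psi$ uniformly. The converse follows from the weak compactness of $\mathcal D$ and identifiability. ■

Set $Q=Bu_+$. By (2), a difference of two states has the form $R_\psi q$ with $q$ supported in $\Gamma_2$ and $|q|\le Q$. The next lemma is a variant of estimates in [20] and [6].

**Lemma 2** *Let $\psi\in\mathcal D$, let $q\in L^\infty(\Gamma_2)$ with $|q|\le Q$, and set $w=R_\psi q$. If $\|w\|_M\le e^{-L}$ with $L\ge1$, then*

$$\|w\|_{\mathcal C^1(\overline M)}\le CL^4e^{-L},\qquad \|w\|_\infty\le CL^{-3/4}.$$

**Proof:** We work on the disc. Both $w$ and $\partial_nw$ are bounded by $C$, and $\partial_nw=0$ on $\Gamma_1$. By the Schwarz integral and (1), the function $\theta\mapsto w(e^{i\theta})$ has a holomorphic extension, bounded by $C$, to a fixed neighborhood of the interval corresponding to $\overline M$.

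Its Chebyshev partial sums $\Pi_N$ therefore satisfy $\|w-\Pi_N\|_{\mathcal C^1(\overline M)}\le Ce^{-cN}$. The Markov and Nikolskii inequalities give $\|\Pi_N\|_{\mathcal C^1(\overline M)}\le CN^4\|\Pi_N\|_{L^1(M)}$. Hence

$$\|w\|_{\mathcal C^1(\overline M)}\le CN^4(e^{-L}+e^{-cN}),$$

and $N=\lceil L/c\rceil$ gives the first estimate.

In particular $|\partial w|\le Ce^{-L/2}$ on $M$, while $\|\partial w\|_{\mathcal H^4}\le C$. Let $|z|=1-s$. The harmonic measure of $M$ at $z$ is at least $cs$, and the Poisson integral of $|\partial w|$ at $z$ is at most $Cs^{-1/4}$. Since $\log|\partial w|$ is majorized by its Poisson integral, Jensen's inequality yields

$$|\partial w(z)|\le Cs^{-1/4}e^{-cLs}.$$

Integration along radii gives $\|w-w(0)\|_\infty\le CL^{-3/4}$. As $|w|\le Ce^{-L/2}$ on $M$, the second estimate follows. ■

## 2 A reflection property of the set $\mathcal D$

If $R_\psi q$ is small on $M$, so is $R_\psi(-q)$. However, $-q$ has a forbidden sign where $\psi$ touches a bound, and cutting it off there destroys the exponential smallness. The following lemma approximately reverses the sign of $q$ on a given measurable set, keeps the sign elsewhere, and preserves the smallness.

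**Lemma 3** *There is a constant $C_0$ with the following property. Let $\psi\in\mathcal D$, let $E_0\subset\Gamma_2$ be measurable and let $0<\eta<1$. Then there is $C_1=C_1(E_0,\eta)$ such that, for every $q\in L^\infty(\Gamma_2)$ with $|q|\le Q$, one can find $\tilde q\in L^\infty(\Gamma_2)$ satisfying:*

*(i) $|\tilde q|\le C_1$ on $\Gamma_2$, and $\tilde q=\zeta q$ on $\Gamma_2\setminus E_0$ for a function $\zeta$ with $0\le\zeta\le C_0$;*

*(ii) $\|\tilde q+\rho\,q\mathbf 1_{E_0}\|_{L^1(\Gamma_2)}\le C_0\eta$ for a function $\rho$ with $C_0^{-1}\le\rho\le C_0$;*

*(iii) $\|R_\psi\tilde q\|_M\le C_1\|R_\psi q\|_{\mathcal C^1(\overline M)}$.*

**Proof:** We work on the disc. Constants denoted by $C$ are independent of $E_0$, $\eta$ and $q$. The proof has four steps.

**Step 1: A first order equation.** Fix a continuous flux $\Phi_M\ge0$, $\Phi_M\not\equiv0$, supported in $M$, and let $U=R_\psi\Phi_M$. By positivity, $c\le U\le C$. By (1), the function $\kappa=\partial U/U$ is bounded in $L^4(\mathbb D)$ and in $L^4(\mathbb T)$. Set

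$$w=R_\psi q,\qquad W=\partial w-\kappa w=U\,\partial(w/U).$$

Then $W$ is also bounded in $L^4(\mathbb D)$ and in $L^4(\mathbb T)$. From $\bar\partial\kappa=-|\kappa|^2$ we obtain

$$\bar\partial W=-\kappa\overline W\quad\text{in }\mathbb D.\tag{4}$$

On $\mathbb T$, (1) gives

$$\operatorname{Re}(2zW)=\partial_nw-\frac{\partial_nU}{U}\,w,\qquad \operatorname{Im}(2zW)=-U\,\partial_\theta(w/U).\tag{5}$$

Since $\partial_nU/U$ equals $-\psi$ on $\Gamma_2$ and $0$ on $\Gamma_1\setminus M$, the function $\operatorname{Re}(2zW)$ equals $q$ on $\Gamma_2$ and $0$ on $\Gamma_1\setminus M$.

By Chebyshev's inequality, for a suitable $C$ the set $E=\{z\in E_0:|W(z)|\le C/\eta\}$ satisfies $mes(E_0\setminus E)\le\eta^2$.

**Step 2: A holomorphic multiplier.** For measurable $A\subset\mathbb T$, let $\Theta_A$ be the holomorphic function whose imaginary part is the Poisson integral of $\mathbf 1_A$, with $\operatorname{Re}\Theta_A(0)=0$. Let $X$ map $\mathbb D$ conformally onto the upper half disc and $\mathbb T\setminus M$ onto $[-1,1]$.

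On $\overline{\Gamma_2}$ the function $X$ is real, continuous and injective. By the Weierstrass theorem there is a real polynomial $\Pi$, depending only on $E_0$ and $\eta$, with $\|\operatorname{Re}\Theta_{E_0}-\Pi(X)\|\le\eta$. Harmonic conjugation is a contraction in $L^2(\mathbb T)$, so $\|\operatorname{Re}\Theta_E-\Pi(X)\|\le2\eta$. Define

$$\chi=\sin^2\big(\Theta_E-\Pi(X)\big).$$

This function is holomorphic in $\mathbb D$ and bounded by $\cosh^2(1+\|\Pi(X)\|_\infty)$, which does not depend on $q$. On $\mathbb T\setminus M$ the imaginary part of $\Theta_E-\Pi(X)$ is $\mathbf 1_E$. Since $\sin^2$ has Lipschitz constant at most $4$ on the strip $|\operatorname{Im}z|\le1$, we get

$$\begin{gathered}\chi\in[0,1]\ \text{ on }\mathbb T\setminus(M\cup E),\qquad |\chi|\le3\ \text{ on }\Gamma_2,\\ \|\chi+\sinh^2(1)\mathbf 1_E\|\le8\eta .\end{gathered}\tag{6}$$

**Step 3: A second solution of (4).** The operator

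$$\mathcal TH(z)=-\frac1\pi\int_{\mathbb D}\Big(\frac{H(y)}{y-z}-\frac{z\,\overline{H(y)}}{1-\bar yz}\Big)\,dA(y)$$

is bounded from $L^4(\mathbb D)$ to $W^{1,4}(\mathbb D)\subset\mathcal C^{1/2}(\overline{\mathbb D})$. Moreover $\bar\partial\,\mathcal TH=H$, and $\mathcal TH$ is real on $\mathbb T$, see [23]. Consider the equation

$$\omega=\mathcal T\Big[\kappa\,\frac{\overline W}{W}\Big(1-\frac{\overline\chi}{\chi}\,e^{\overline\omega-\omega}\Big)\Big],$$

where a quotient is set to zero if its denominator vanishes. The bracket is bounded in modulus by $2|\kappa|$. The right-hand side is thus a continuous map of $\mathcal C(\overline{\mathbb D})$ into a compact subset of itself. Schauder's theorem gives a solution $\omega$. It is real on $\mathbb T$ and satisfies $\|\omega\|_\infty\le C$.

The function $\widetilde W=\chi e^\omega W$ satisfies

$$\bar\partial\widetilde W=\chi e^\omega\big(W\bar\partial\omega-\kappa\overline W\big)=-\kappa\,\overline{\widetilde W}.$$

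It follows that $\bar\partial(\widetilde W/U)=-2\operatorname{Re}(\overline\kappa\,\widetilde W)/U$ is real. Hence $\widetilde W/U=\partial v$ for a real function $v\in W^{1,4}(\mathbb D)\subset\mathcal C(\overline{\mathbb D})$. We normalize $v$ to vanish at one point of $M$.

Set $\tilde w=Uv$. Then $\partial\tilde w=\widetilde W+v\,\partial U$, and

$$\bar\partial\partial\tilde w=-\kappa\overline{\widetilde W}+\kappa\overline{\widetilde W}=0 .$$

So $\tilde w$ is harmonic. As $|\partial\tilde w|$ is bounded by a multiple of $|\partial w|+|\partial U|$, we have $\partial\tilde w\in\mathcal H^2$. Therefore (1) applies to $\tilde w$, and (5) holds for the pair $\tilde w,\widetilde W$.

**Step 4: Boundary values.** Define

$$\tilde q=\operatorname{Re}(2z\widetilde W)=e^\omega\operatorname{Re}(2z\chi W)\quad\text{on }\Gamma_2 .$$

On $\Gamma_2\setminus E$ we have $\tilde q=e^\omega\chi q$ with $0\le\chi\le1$, and on $E$ we have $|\tilde q|\le C/\eta$. This proves (i).

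Let $\rho=\sinh^2(1)e^\omega$. By (6) and the Cauchy–Schwarz inequality, $\|\tilde q+\rho q\mathbf 1_E\|_{L^1(\Gamma_2)}\le C\eta$. Together with $mes(E_0\setminus E)\le\eta^2$, this proves (ii).

By (5), $\partial_n\tilde w+\psi\tilde w=\tilde q$ on $\Gamma_2$. On $\Gamma_1\setminus M$ the factor $\chi e^\omega$ is real, so $\partial_n\tilde w=0$ there. Consequently

$$R_\psi\tilde q=\tilde w-R_\psi(\mathbf 1_M\,\partial_n\tilde w).\tag{7}$$

On $M$, (5) and the normalization of $v$ give

$$\|\tilde w\|_{L^\infty(M)}+\|\partial_n\tilde w\|_{L^2(M)}\le C\|\widetilde W\|_{L^2(M)}\le C\|\chi\|_\infty\|W\|_{L^2(M)} .$$

Since $\partial_nw=0$ on $M$, we have $\|W\|_{L^2(M)}\le C\|w\|_{\mathcal C^1(\overline M)}$. Now (iii) follows from (7) and Lemma 1(a). ■

**Theorem 1** *For every $\psi\in\mathcal D$ and $\ell>0$ there are constants $c_2,C_2,L_2>0$ with the following property. Suppose that $\varphi\in\mathcal D$ satisfies $\|\varphi-\psi\|\ge\ell$ and $\|u_\varphi-u_\psi\|_M\le e^{-L}$ with $L\ge L_2$. Then there is $\tilde\varphi\in\mathcal D$ such that*

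$$\|u_{\tilde\varphi}-u_\psi\|_M\le C_2L^4e^{-L},\qquad \langle\tilde\varphi-\psi,\varphi-\psi\rangle\le-c_2 .$$

**Proof:** Let $d=\varphi-\psi$ and $\mu=\min(\psi-a,b-\psi)$. Choose $\varepsilon>0$ with $B^2mes\{0<\mu<\varepsilon\}\le\ell^2/4$, and set $E_0=\{\mu\ge\varepsilon\}$.

On $\{\mu=0\}$ the sign of $d$ is prescribed by $\psi$. Hence $B\int_{\{\mu=0\}}|d|$ is a fixed continuous linear functional of $d$. By Lemma 1(c) it is at most $\ell^2/4$ if $L_2\ge1$ is large enough. Since $|d|\le B$, we obtain $\int_{E_0}d^2\ge\ell^2/2$.

Choose $\eta\in\,]0,1[$ so small that

$$c_3=\frac{u_-\ell^2}{4C_0u_+}-\frac{2BC_0\eta}{u_-}>0 .$$

Apply Lemma 3 to $q=d\,u_\varphi$, for which $R_\psi q=u_\psi-u_\varphi$. For $s>0$ put

$$\tilde u=u_\psi-sR_\psi\tilde q,\qquad \tilde\varphi=\psi+s\,\tilde q/\tilde u .$$

By (i) and Lemma 1(a), we can fix $s$, independently of $\varphi$, so that:

- $u_-/2\le\tilde u\le2u_+$;
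- $|\tilde\varphi-\psi|\le\varepsilon$ on $E_0$;
- $0\le s\zeta u_\varphi/\tilde u\le1$ on $\Gamma_2\setminus E_0$.

By the last property, $\tilde\varphi$ lies between $\psi$ and $\varphi$ outside $E_0$. Thus $\tilde\varphi\in\mathcal D$. By construction $\tilde u$ solves (RP) with coefficient $\tilde\varphi$, so $\tilde u=u_{\tilde\varphi}$. The first assertion follows from (iii) and Lemma 2. Finally, (ii) gives

$$\langle\tilde\varphi-\psi,d\rangle\le s\Big(-\int_{E_0}\rho\,\frac{u_\varphi}{\tilde u}\,d^2+\frac{2BC_0\eta}{u_-}\Big)\le-sc_3 .\qquad■$$

## 3 Convergence of descent sequences to the solution of (OP)

Let $P\varphi=\min(b,\max(a,\varphi))$ be the projection onto $\mathcal D$. For $\xi\in L^{p'}(M)$, where $p'$ is the conjugate exponent, set $G(\varphi,\xi)=-u_\varphi R_\varphi\xi$ on $\Gamma_2$. By the symmetry of $R_\varphi$,

$$\langle G(\varphi,\xi),h\rangle=\int_M\xi\,u^1_\varphi(h).$$

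For $p=1$ and $\xi=\operatorname{sign}(u_\varphi-f)$, this is the differential of $\mathcal F$ computed in [7].

A *projected step* from $\varphi_k\in\mathcal D$ is determined by $t_k>0$ and by $\xi_k$ with $\|\xi_k\|_{L^{p'}(M)}\le1$:

$$\varphi_{k+1}=P(\varphi_k-t_kg_k),\qquad g_k=G(\varphi_k,\xi_k).\tag{8}$$

We write $u_k=u_{\varphi_k}$, $\mathcal F_k=\mathcal F(\varphi_k)$ and

$$h_k=\varphi_{k+1}-\varphi_k,\qquad \alpha_k=\int_M\xi_k(u_k-f)\le\mathcal F_k,\qquad \gamma_k=-\langle g_k,h_k\rangle .$$

The projection acts pointwise. Hence, for every $\psi\in\mathcal D$,

$$(h_k+t_kg_k)(\varphi_{k+1}-\psi)\le0\quad\text{a.e. on }\Gamma_2 .\tag{9}$$

Taking $\psi=\varphi_k$ gives $h_k^2\le-t_kg_kh_k$ a.e., so that

$$\gamma_k=\int_{\Gamma_2}|g_kh_k|,\qquad\|h_k\|^2\le t_k\gamma_k .\tag{10}$$

Moreover, (2) gives for every $\psi\in\mathcal D$

$$\int_{\Gamma_2}\frac{u_\psi}{u_k}\,g_k(\varphi_k-\psi)=\int_M\xi_k(u_k-u_\psi)\ge\alpha_k-\mathcal F(\psi).\tag{11}$$

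**Definition 1** *Let $0<\sigma<1$ and $T>0$. A sequence generated by projected steps is a descent sequence if, for every $k$,*

$$\mathcal F_{k+1}\le\alpha_k-\sigma\gamma_k,\tag{12}$$

$$t_k\le T\quad\text{or}\quad t_k\|g_k\|^2\le\alpha_k .\tag{13}$$

*The sequence is stopped if $\mathcal F_k=0$. It is said to stall if $\sum t_k<\infty$ and $\inf\mathcal F_k>0$.*

When $\alpha_k=\mathcal F_k$, condition (12) is Armijo's rule. In all cases it implies

$$\mathcal F_{k+1}\le\alpha_k\le\mathcal F_k,\qquad \sigma\sum_{k\ge m}\gamma_k\le\mathcal F_m .\tag{14}$$

**Lemma 4** *Every projected step satisfies, for all $\psi\in\mathcal D$,*

$$\alpha_k-\mathcal F(\psi)\le C\big(\gamma_k+\sqrt{\gamma_k/t_k}\,\big).\tag{15}$$

*If a descent sequence does not stall, then $\mathcal F_k\to\min_{\mathcal D}\mathcal F$.*

**Proof:** By (9), $t_kg_k(\varphi_k-\psi)\le B|h_k|+t_k|g_kh_k|$ a.e. Multiplying by the positive bounded function $u_\psi/u_k$ and using (10) and (11) gives (15).

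Suppose that $\mathcal F_k\ge\mathcal F(\psi)+s$ for some $s>0$ and all $k$. By (14), $\alpha_k\ge\mathcal F(\psi)+s$ and $\sum\gamma_k<\infty$. Then (15) gives $t_k\le Cs^{-2}\gamma_k$ for large $k$, and the sequence stalls. ■

Define $L_k$ by $2\mathcal F_k=e^{-L_k}$, and set $\nu_k=\gamma_k/\alpha_k$. As long as $\mathcal F_{k+1}>0$, (12) gives $\mathcal F_{k+1}\le(1-\sigma\nu_k)\mathcal F_k$. Together with (10), this yields

$$\sigma\nu_k\le\min(1,\,L_{k+1}-L_k),\qquad \|h_k\|^2\le\nu_k\,t_k\alpha_k .\tag{16}$$

The next lemma says that, once the residual is small, the sequence can hardly move away from any coefficient that fits the data better.

**Lemma 5** *Consider a descent sequence. Let $\lambda=8$, or let $\lambda>1$ be arbitrary if all $t_k\le T$. There are positive constants $c,C,L_*$, depending also on $\sigma,T,\lambda$ but not on $f$, such that*

$$\|\varphi_n-\psi\|^2+c\sum_{k=m}^{n-1}t_k\alpha_k\le\|\varphi_m-\psi\|^2+CL_m^{-1/2}\tag{17}$$

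*whenever $m\le n$, $L_m\ge L_*$, $\mathcal F_n>0$, $\psi\in\mathcal D$ and $\lambda\mathcal F(\psi)\le\mathcal F_n$.*

**Proof:** Let $m\le k<n$ and $d_k=\varphi_k-\psi$. By (9),

$$d_{k+1}^2-d_k^2=2h_kd_{k+1}-h_k^2\le-2t_kg_kd_k+\big(2t_k|g_kh_k|-h_k^2\big).\tag{18}$$

The last term is at most $2t_k|g_kh_k|$, and also at most $t_k^2g_k^2$.

Since $\|u_\psi-u_k\|_M\le2\mathcal F_k$, Lemma 2 gives

$$\|u_\psi/u_k-1\|_\infty\le CL_k^{-3/4}\le\tfrac12$$

if $L_*\ge1$ is large enough. We multiply (18) by $u_\psi/u_k$, integrate, and use (11). On the left we remove the weight by means of $|d_{k+1}^2-d_k^2|\le2B|h_k|$. The result is

$$\|d_{k+1}\|^2-\|d_k\|^2\le-2t_k\big(\alpha_k-\mathcal F(\psi)\big)+\tfrac32\min\big(2t_k\gamma_k,\,t_k^2\|g_k\|^2\big)+CL_k^{-3/4}\|h_k\| .$$

By (14), $\mathcal F(\psi)\le\alpha_k/\lambda$. We bound the sum of the first two terms on the right in the two cases of (13).

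- If $t_k\le T$, it is at most $-2(1-1/\lambda)t_k\alpha_k+3T\gamma_k$.
- Otherwise $\lambda=8$ and $t_k\|g_k\|^2\le\alpha_k$, and it is at most $-\frac14t_k\alpha_k$.

In both cases it is at most $-2c\,t_k\alpha_k+3T\gamma_k$. By (16) and Young's inequality, the third term is at most $c\,t_k\alpha_k+C\nu_kL_k^{-3/2}$.

It remains to sum the errors. By (14), $\sum_{k\ge m}\gamma_k\le CL_m^{-1/2}$. By (16), the intervals $[L_k,L_k+\sigma\nu_k]$ do not overlap, and each is contained in $[L_k,2L_k]$. Hence

$$\sigma\sum_{k=m}^{n-1}\nu_kL_k^{-3/2}\le2^{3/2}\int_{L_m}^\infty s^{-3/2}\,ds\le CL_m^{-1/2}.\qquad■$$

**Theorem 2** *For every $f\in L^p(M)$, problem (OP) has exactly one solution $\psi$. Every descent sequence that does not stall either stops at $\psi$ or converges to $\psi$ in the norm of $L^2(\Gamma_2)$, whatever its starting point in $\mathcal D$.*

**Proof:** Let $\psi$ be a solution. By Lemma 4, $\mathcal F_k\to\mathcal F(\psi)$. We consider two cases.

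**First case: $\mathcal F(\psi)>0$.** By (3) and convexity, $\psi$ also minimizes the continuous convex function $\varphi\mapsto\|u_\psi+u^1_\psi(\varphi-\psi)-f\|_M$ on $\mathcal D$. The optimality condition provides $\xi$ with

$$\|\xi\|_{L^{p'}(M)}\le1,\qquad\int_M\xi(u_\psi-f)=\mathcal F(\psi),$$

such that $g=G(\psi,\xi)$ satisfies $g(\varphi-\psi)\ge0$ a.e. for all $\varphi\in\mathcal D$. In particular $\xi\not\equiv0$.

Suppose that $v=R_\psi\xi$ vanishes on a subset of $\Gamma_2$ of positive measure. Its tangential derivative and $\partial_nv=-\psi v$ then vanish a.e. on this subset. After passing to the disc, the $\mathcal H^2$ function $\partial v$ vanishes on a boundary set of positive measure, hence identically. This forces $v=0$ and $\xi=0$, a contradiction. Thus $g\ne0$ a.e.

By (2), for all $\varphi\in\mathcal D$,

$$\mathcal F(\varphi)-\mathcal F(\psi)\ge\int_M\xi(u_\varphi-u_\psi)=\int_{\Gamma_2}\frac{u_\varphi}{u_\psi}\,g\,(\varphi-\psi)\ge\frac{u_-}{u_+}\int_{\Gamma_2}|g|\,|\varphi-\psi| .$$

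So $\psi$ is the only solution. Every minimizing sequence converges to it in measure and, being uniformly bounded, in $L^2(\Gamma_2)$.

**Second case: $\mathcal F(\psi)=0$.** Uniqueness follows from identifiability. We may assume that $\mathcal F_k>0$ for all $k$. Then $L_k$ is finite and nondecreasing, and $L_k\to\infty$. Set $d_k=\varphi_k-\psi$.

**Step 1: The error has a limit.** Lemma 5 gives $\limsup_n\|d_n\|^2\le\|d_m\|^2+CL_m^{-1/2}$ for large $m$. Hence $\|d_k\|$ converges to some $\ell\ge0$. The same lemma gives $\sum t_k\alpha_k<\infty$, so $\|h_k\|\to0$ by (16).

**Step 2: Short pieces of the sequence on which the residual drops strongly.** Let $k_j$ be the first index with $L_k\ge j^2$, and set

$$S_j=\sum_{k_j\le k<k_{j+1}}t_k\alpha_k .$$

We apply (16), bounding the last term of the following sum by $1$ and telescoping the others:

$$\sum_{k_j\le k<k_{j+1}}\sigma\nu_k\le(j+1)^2-j^2+1=2j+2 .$$

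By (16) and the Cauchy–Schwarz inequality,

$$\|\varphi_{k_{j+1}}-\varphi_{k_j}\|^2\le(2j+2)S_j/\sigma .$$

Since $\sum S_j<\infty$, we have $\liminf jS_j=0$. Put $n_j=k_j-1$. Then $n_j\to\infty$ and, along a subsequence to which we now restrict $j$,

$$\|\varphi_{k_{j+1}}-\varphi_{n_j}\|\to0,\qquad \mathcal F_{n_j}>\tfrac12e^{-j^2},\qquad \mathcal F_{k_{j+1}}\le e^{-(j+1)^2}.\tag{19}$$

**Step 3: Comparison with a reflected coefficient.** Suppose that $\ell>0$. For large $j$, apply Theorem 1 to $\varphi=\varphi_{k_{j+1}}$, with $\ell/2$ in place of $\ell$ and $L=(j+1)^2$. We obtain $\tilde\varphi_j=\psi+z_j\in\mathcal D$ with

$$\mathcal F(\tilde\varphi_j)\le C_2(j+1)^8e^{-(j+1)^2},\qquad \langle z_j,d_{k_{j+1}}\rangle\le-c_2 .$$

By Lemma 1(c), $z_j\rightharpoonup0$. By (19), $\limsup_j\langle z_j,d_{n_j}\rangle\le-c_2$, and $8\mathcal F(\tilde\varphi_j)\le\mathcal F_{n_j}$ for large $j$.

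Fix a large $m$. We may then use (17) with $n=n_j$ and with $\tilde\varphi_j$ as comparison point. After cancelling $\|z_j\|^2$, it gives

$$\|d_{n_j}\|^2-2\langle z_j,d_{n_j}\rangle\le\|d_m\|^2-2\langle z_j,d_m\rangle+CL_m^{-1/2}.$$

Letting first $j\to\infty$ and then $m\to\infty$, we find $\ell^2+2c_2\le\ell^2$. This is impossible, so $\ell=0$. ■

## 4 Particular methods and application to the Robin inverse problem

### 4.1 The Landweber and Levenberg–Marquardt methods

Let $\tau>0$ and $\varphi_0\in\mathcal D$. For $p=2$, the projected Landweber method is

$$(L)\qquad\varphi_{k+1}=P\big(\varphi_k-\tau\,G(\varphi_k,u_k-f)\big).$$

For $p=1$ or $p=2$, the bound constrained Levenberg–Marquardt (or prox-linear) method is

$$(LM)\qquad\varphi_{k+1}=\operatorname*{argmin}_{\varphi\in\mathcal D}\Big\{\|u_k+u^1_{\varphi_k}(\varphi-\varphi_k)-f\|_M+\frac1{2\tau}\|\varphi-\varphi_k\|^2\Big\}.$$

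With $C_*$ from (3), we assume

$$\tau\,\big(C_*^2+2C_*\mathcal F(\varphi_0)\big)<1\ \text{ for }(L),\qquad 2C_*\tau\le1\ \text{ for }(LM).\tag{20}$$

**Theorem 3** *Let $f\in L^p(M)$ and $\varphi_0\in\mathcal D$ be arbitrary, and assume (20). Then the iterates of (L) and of (LM) converge in $L^2(\Gamma_2)$ to the solution of (OP).*

**Proof:** Both iterations become constant if $\mathcal F_k=0$. We show that they generate descent sequences that do not stall, with $\sigma=1/2$ and $t_k\le T=1/(2C_*)$.

**Method (L).** It has the form (8) with $\xi_k=(u_k-f)/\mathcal F_k$ and $t_k=\tau\mathcal F_k$, so $\alpha_k=\mathcal F_k$. Expanding the square and using (3), we obtain

$$\mathcal F_{k+1}^2\le\mathcal F_k^2-2\mathcal F_k\gamma_k+(C_*^2+2C_*\mathcal F_k)\|h_k\|^2 .$$

By (10), $\|h_k\|^2\le\tau\mathcal F_k\gamma_k$. Induction and (20) give $\mathcal F_k\le\mathcal F_0$ and $\mathcal F_{k+1}^2\le\mathcal F_k^2-\mathcal F_k\gamma_k$. Hence $\mathcal F_{k+1}\le\mathcal F_k-\gamma_k/2$ and $t_k\le T$. Since $t_k=\tau\mathcal F_k$, the sequence cannot stall.

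**Method (LM).** The optimality condition of the convex subproblem is (8), with $t_k=\tau$ and $\xi_k$ a subgradient of $\|\cdot\|_M$ at $u_k+u^1_{\varphi_k}(h_k)-f$. The norm of this linearized residual is therefore $\alpha_k-\gamma_k$. By (3) and (10),

$$\mathcal F_{k+1}\le\alpha_k-\gamma_k+C_*\tau\gamma_k\le\alpha_k-\gamma_k/2 .$$

Also $\sum t_k=\infty$. Theorem 2 applies to both methods. ■

### 4.2 A Newton method for the $L^1$-tracking functional

Let $p=1$ and $f=u_{\varphi_{inv}}|_M$ with $\varphi_{inv}\in\mathcal D$. The inverse problem is then the scalar equation $\mathcal F(\varphi)=0$.

For $\varphi_k\ne\varphi_{inv}$ take $\xi_k=\operatorname{sign}(u_k-f)$. Then $\alpha_k=\mathcal F_k$, and $g_k\ne0$ by (11). The solution of least norm of the linearized equation $\mathcal F_k+\langle g_k,h\rangle=0$ is $h=-\mathcal F_kg_k/\|g_k\|^2$, which is also Polyak's step [21]. We fix $0<\sigma<1$ and damp this step as follows:

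$(N)\qquad$ $\varphi_{k+1}$ is given by (8), where $t_k$ is the largest of the numbers $2^{-i}\mathcal F_k/\|g_k\|^2$, $i=0,1,\dots$, for which (12) holds.

This method needs no knowledge of $C_*$.

**Theorem 4** *For exact data and every $\varphi_0\in\mathcal D$, method (N) is well defined. It either stops at $\varphi_{inv}$ or converges to $\varphi_{inv}$ in $L^2(\Gamma_2)$.*

**Proof:** Let $\phi_i\in\mathcal D$ converge in norm to $\phi\ne\varphi_{inv}$, and let $s_i\to0^+$. Set $r_i=u_{\phi_i}-f$. Let $\phi_i^+$ be the result of the projected step from $\phi_i$ with step size $s_i$ and $\xi=\operatorname{sign}r_i$, and let $\hat\gamma_i$ be the corresponding value of $\gamma$. We claim that this step satisfies (12) for large $i$.

By (3), both $\|\phi_i^+-\phi_i\|$ and $\|u_{\phi_i^+}-u_{\phi_i}\|_\infty$ are at most $Cs_i$. For real numbers $r$ and $y$,

$$|r+y|-|r|\le y\operatorname{sign}r+2|y|\,\mathbf 1_{\{|r|\le|y|\}} .$$

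Using (3) again, we obtain

$$\mathcal F(\phi_i^+)\le\mathcal F(\phi_i)-\hat\gamma_i+Cs_i^2+Cs_i\,mes\{x\in M:|r_i(x)|\le Cs_i\}.$$

The functions $r_i$ converge uniformly to $u_\phi-f$, which has finitely many zeros in $M$. Hence the last two terms are $o(s_i)$.

On the other hand $\hat\gamma_i\to0$ and $\mathcal F(\phi_i)\to\mathcal F(\phi)>0$. So (15) with $\psi=\varphi_{inv}$ gives $\liminf\hat\gamma_i/s_i>0$. Since $\sigma<1$, the claim follows.

Applied to a constant sequence, the claim shows that $t_k$ exists. Conditions (12) and (13) hold by construction.

Suppose that the sequence stalls. Since $\|h_k\|\le C_*t_k$, it converges in norm to some $\phi\ne\varphi_{inv}$, and $t_k\to0$. The undamped step sizes $\mathcal F_k/\|g_k\|^2$ are bounded away from zero. Thus the step size $2t_k$ was tried and rejected for all large $k$, which contradicts the claim. Theorem 2 completes the proof. ■

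### 4.3 Perturbed data

**Theorem 5** *Let $f=u_{\varphi_{inv}}|_M$ with $\varphi_{inv}\in\mathcal D$, let $\varphi_0\in\mathcal D$, assume (20), and fix $\lambda>1$. For $\delta>0$ let $\|f^\delta-f\|_M\le\delta$, and let $\varphi_k^\delta$ be the iterates of (L) or (LM) for the data $f^\delta$, started at $\varphi_0$. For all small $\delta$ there is a first index $n(\delta)$ with*

$$\|u_{\varphi^\delta_{n(\delta)}}-f^\delta\|_M\le\lambda\delta ,$$

*and $\varphi^\delta_{n(\delta)}\to\varphi_{inv}$ in $L^2(\Gamma_2)$ as $\delta\to0$.*

**Proof:** We follow the scheme of [15], with Lemma 5 in place of the monotonicity of the error. Let $\mathcal F^\delta$ be the functional with data $f^\delta$. For small $\delta$ it also satisfies (20). Since $\min\mathcal F^\delta\le\delta<\lambda\delta$, the index $n(\delta)$ exists by Theorem 3.

One step of either method is continuous in $(\varphi_k,f)\in\mathcal D\times L^p(M)$. For (L) this follows from Lemma 1(b). For (LM) the objective is strongly convex and, by the same lemma, depends continuously on $(\varphi_k,f)$, uniformly on $\mathcal D$. Hence, for fixed $k$, $\varphi_k^\delta$ converges to the exact data iterate $\varphi_k$.

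It suffices to treat sequences $\delta\to0$ of two kinds.

**First case: $n(\delta)=n$ is constant.** Then $\mathcal F(\varphi_n)=0$, so $\varphi_n^\delta\to\varphi_n=\varphi_{inv}$.

**Second case: $n(\delta)\to\infty$.** Let $L\ge L_*$. By Theorem 3 there is $m$ with $2\mathcal F(\varphi_m)<e^{-L}$ and $\|\varphi_m-\varphi_{inv}\|^2<L^{-1/2}$. For small $\delta$ the same inequalities hold for $\mathcal F^\delta$ and $\varphi_m^\delta$, and $n=n(\delta)-1\ge m$.

Since $\mathcal F^\delta(\varphi^\delta_n)>\lambda\delta\ge\lambda\mathcal F^\delta(\varphi_{inv})$, Lemma 5 gives $\|\varphi_n^\delta-\varphi_{inv}\|^2\le CL^{-1/2}$. By (10) and (14), the last step satisfies $\|\varphi^\delta_{n+1}-\varphi^\delta_n\|^2\le Ce^{-L}$. As $L$ is arbitrarily large, the assertion follows. ■

### 4.4 Failure of the tangential cone condition

The local theory of [15], [14] requires at least that, for some $\eta<1$ and all $\varphi,\psi$ near $\varphi_{inv}$,

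$$\|u_\psi-u_\varphi-u^1_\varphi(\psi-\varphi)\|_M\le\eta\,\|u_\psi-u_\varphi\|_M .\tag{21}$$

We show that this theory does not apply here.

**Theorem 6** *Let $f=u_{\varphi_{inv}}|_M$, where $a+\varepsilon\le\varphi_{inv}\le b-\varepsilon$ for some $\varepsilon>0$. There are $\psi_N\in\mathcal D$ converging to $\varphi_{inv}$ in $L^\infty(\Gamma_2)$ such that the midpoints $\phi_N=(\psi_N+\varphi_{inv})/2$ satisfy*

$$\mathcal F(\psi_N)/\mathcal F(\phi_N)\to0 .$$

*Consequently, in every $L^\infty$ neighborhood of $\varphi_{inv}$, the functional $\mathcal F$ is not quasiconvex and (21) fails for every $\eta<1$.*

**Proof:** We pass to the disc and identify $\Gamma_2$ with $]-1,1[$, affinely in the angle. Let $\Pi_N$, $N\ge1$, be the Legendre polynomials, and set

$$w_N(z)=-\frac1{\pi N}\int_{\Gamma_2}\log|z-y|\;\Pi_N(y)\,|dy| .$$

Then $\partial_nw_N=\mathbf 1_{\Gamma_2}\Pi_N/N$ and $\|w_N\|_\infty\le C/N$. For $z\in\overline M$ the kernel is analytic near $\overline{\Gamma_2}$, so orthogonality gives $\|w_N\|_M\le Ce^{-cN}$.

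The boundary function $(1-x^2)\Pi_N(x)\mathbf 1_{\Gamma_2}$ has Lipschitz norm at most $CN^2$. Its integral against $\partial_nw_N$ is at least $cN^{-2}$. Therefore $\|\nabla w_N\|_{L^2(\mathbb D)}\ge cN^{-4}$.

Write $v_0=u_{\varphi_{inv}}$ and $v_1=v_0+w_N$. The coefficients $\psi_N=-\partial_nv_1/v_1$ on $\Gamma_2$ converge uniformly to $\varphi_{inv}$. For large $N$ they belong to $\mathcal D$, with $v_1=u_{\psi_N}$ and $\mathcal F(\psi_N)\le Ce^{-cN}$.

Let $y_N=\log(v_1/v_0)$, so that $w_N=v_0(e^{y_N}-1)$. Since $\nabla v_0\in L^4(\mathbb D)$, the Sobolev and Poincaré inequalities give

$$\|\nabla w_N\|_{L^2(\mathbb D)}\le C\|e^{y_N}-1\|_{H^1(\mathbb D)}\le C\big(\|\nabla y_N\|_{L^2(\mathbb D)}+\|w_N\|_M\big).$$

Hence $\|\nabla y_N\|_{L^2(\mathbb D)}\ge cN^{-4}$ for large $N$.

Let $S=\sqrt{v_0v_1}$ and $U=R_{\phi_N}\Phi_M\ge c$, with $\Phi_M$ as in the proof of Lemma 3. Test the equation of $v_i$ with $US/(2v_i)$ for $i=0,1$ and add:

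$$\int_{\mathbb D}\nabla S\cdot\nabla U+\int_{\Gamma_2}\phi_NSU=\int_{\Gamma_1}\Phi U\cosh\frac{y_N}2+\frac14\int_{\mathbb D}US\,|\nabla y_N|^2 .$$

The left side equals $\int_M\Phi_MS$, and $\int_{\Gamma_1}\Phi U=\int_M\Phi_Mu_{\phi_N}$. As $S$ lies between $v_0$ and $v_1$, we conclude that

$$cN^{-8}\le\int_M\Phi_M(S-u_{\phi_N})\le C\big(\mathcal F(\psi_N)+\mathcal F(\phi_N)\big).$$

This proves the limit, which excludes quasiconvexity. Finally, (21) with $\varphi=\varphi_{inv}$, applied to $\psi_N$ and to $\phi_N$, would give $\mathcal F(\phi_N)\le\frac{1+\eta}{2(1-\eta)}\mathcal F(\psi_N)$. ■

**Conclusion:** In the planar setting of [7], problem (OP) has a unique solution for all data. Projected descent sequences that do not stall converge to it in norm from every admissible starting point, whether or not the bounds are active. For exact data this includes a Newton method of the type proposed in [7]. We have not obtained a convergence rate for the coefficient, and method (N) was analysed only for exact data. The proof of Lemma 3 is two dimensional, and we do not know whether Theorem 1 holds in higher dimensions.
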